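\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\def\wtA{\widetilde{A}}
\def\wtT{\widetilde{T}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}

\begin{document}

\title{Inverse positivity of central difference (near) Toeplitz matrices\\ in two and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the standard central difference Laplacians on the uniform grid $\mathbb Z^d$, $d\ge2$, whose inverses are entrywise nonnegative on every box, thin boxes included. With Toeplitz truncation at the boundary, the admissible orders of the stencil are $2,4,\dots,12$ for $d=2$, the orders $2$ and $6$ for $d=3$, and only $2$ for $d\ge4$. In these cases the inverse is nonnegative on every bounded convex domain. With odd reflection at the faces of a box, which gives a near Toeplitz matrix, the list is the same except that order $14$ is added for $d=2$. The proof rests on an inverse formula that reduces the Toeplitz problem to one dimension, for symmetric cross-shaped stencils with nonnegative symbol. We bound the norms of the inverse in all admissible cases. We also show that Toeplitz truncations of sufficiently high order fail on all sufficiently fine grids in a cube.
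\end{abstract}

\noindent\textbf{Keywords}. Toeplitz, central differences, monotone matrix, discrete maximum principle, upper bound of norm.

\section{Introduction}

A square matrix is \emph{monotone} if it has an inverse with nonnegative entries. For a difference scheme this is the discrete maximum principle. It also makes the maximum norm of the inverse accessible, since that norm is then the largest row sum. The second-order Laplacian is an M-matrix and hence monotone. Central differences of higher order have off-diagonal entries of both signs, so their monotonicity has to be decided in another way.

Kurmanbek, Erlangga and Amanbek~\cite{KEA} studied the sign and the norm of the inverse for seven-diagonal Toeplitz and near Toeplitz matrices from a beam equation. They proposed biharmonic problems and other boundary conditions as the next step. Their paper infers the sign of the inverse from positive definiteness, which is not a valid inference in general. This raises the question of which high-order difference matrices do have a nonnegative inverse.

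We study this question for the Laplacian in dimension $d\ge2$. The central difference of order $2N$ for $-d^2/ds^2$ with unit mesh size has the symbol
\begin{equation}\label{eq:symbol}
f_N(\theta)=\sum_{|k|\le N}t_ke^{\ii k\theta}=p_N(2-2\cos\theta),\qquad
p_N(x)=\sum_{k=1}^Nc_kx^k,\qquad c_k=\frac{2}{k^2\binom{2k}{k}};
\end{equation}
see, e.g., \cite{Fornberg}. The full series sums to $\theta^2$ on $[-\pi,\pi]$, and
\[
t_0=2\sum_{k=1}^N\frac1{k^2},\qquad t_{\pm k}=\frac{2(-1)^k(N!)^2}{k^2(N-k)!\,(N+k)!}\quad(1\le k\le N).
\]
Extending a vector by zero gives the $n\times n$ Toeplitz matrix $T_n=[t_{j-k}]$. Extending it by odd reflection about the nodes $0$ and $n+1$ gives the near Toeplitz matrix $\wtT_n=p_N(C_n)$, where $C_n=\operatorname{tridiag}(-1,2,-1)$. For $N=3$ and large $n$, both have the seven-diagonal form
\[
\frac1{180}\begin{pmatrix}
a_0&a_1&27&-2&&\\
a_1&490&-270&27&-2&\\
27&-270&490&-270&27&\ddots\\
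-2&27&-270&490&-270&\ddots\\
&\ddots&\ddots&\ddots&\ddots&\ddots
\end{pmatrix},
\]
with $(a_0,a_1)=(490,-270)$ and $(463,-268)$, respectively.

A nonempty finite set $\Omega\subset\mathbb Z^d$ is \emph{line-convex} if each line parallel to an axis meets it in consecutive lattice points, or not at all. The lattice points of a bounded convex domain form such a set. Put $A_\Omega=A_1+\dots+A_d$, where $A_i$ acts as $T_n$ on each maximal segment of $n$ points in direction $i$. This is the Laplacian of order $2N$ with zero values outside $\Omega$. If $\Omega=\prod_i\{1,\dots,n_i\}$ is a box, with all $n_i\ge1$, define $\wtA_\Omega$ in the same way from $\wtT_n$. All these matrices are symmetric positive definite. The word ``order'' refers to the stencil. Extension by zero does not in general retain that order at the boundary; for reflection, see the end of Section~\ref{sec:near}.

We prove that the orders for which monotonicity always holds are exactly the following.
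\begin{center}
\begin{tabular}{l|ccc}
&$d=2$&$d=3$&$d\ge4$\\\hline
$A_\Omega$ on all boxes, or on all line-convex sets&$2,4,\dots,12$&$2,6$&$2$\\
$\wtA_\Omega$ on all boxes&$2,4,\dots,14$&$2,6$&$2$
\end{tabular}
\end{center}
In each of these cases we bound the norms of the inverse. Monotonicity and a norm bound then follow for the squared matrix, which discretizes the biharmonic operator with $u=\Delta u=0$ on the boundary. The counterexamples for the other orders are thin boxes. For $A_\Omega$ we show that an order barrier also exists on fine grids in a cube, but we do not find its exact value.

The closest earlier results concern lower orders. Bramble and Hubbard~\cite{BH} proved monotonicity for the fourth-order stencil in the plane, with second-order rows next to the boundary, by factoring the matrix into two M-matrices. Lorenz~\cite{Lorenz} gave a general criterion for such factorizations. It was applied to the $Q^2$ spectral element scheme by Li and Zhang~\cite{LZ} and to the fifth-order $Q^3$ scheme by Cross and Zhang~\cite{CZ}, who also survey the subject. Compact schemes reach order six with an M-matrix by changing both the stencil and the right-hand side~\cite{FHM}. Signs of inverses of one-dimensional band Toeplitz matrices were studied by Meek~\cite{Meek}. We know of no earlier proof of monotonicity on all boxes for the standard stencil of order six or more when $d\ge2$. In place of M-matrix factorizations we use the multiple scattering expansion of Watson~\cite{Watson} and Faddeev~\cite{Faddeev}, with the coordinate directions as the scatterers.

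Section~\ref{sec:prelim} collects the one-dimensional results. Sections~\ref{sec:toep} and~\ref{sec:near} treat the Toeplitz and the near Toeplitz case. Section~\ref{sec:num} contains the finite computation that fixes the thresholds, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Inequalities $\ge$ between matrices or vectors are entrywise, $\succeq$ is the order of quadratic forms, and $\one$ is the vector of ones. In this section $g$ is a positive, even, nonconstant trigonometric polynomial. We write $T_n(g)$ for its Toeplitz matrix and $G_k$ for the Fourier coefficients of $1/g$. By the Fej\'er--Riesz theorem,
\begin{equation}\label{eq:FR}
g(\theta)=\sigma|D(e^{\ii\theta})|^2,\qquad D(z)=\prod_i(1-r_iz),\qquad 0<|r_i|<1,
\end{equation}
where $D$ has real coefficients. If $L_k$ are the Fourier coefficients of $\log g$, then $\sigma=e^{L_0}$ and $\log D(z)=\sum_{k\ge1}L_kz^k$.

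\begin{lemma}\label{lem:shift}
Let $0<\lambda'\le\lambda$. If $M$ is symmetric positive definite and $M+\lambda I$ is monotone, then so is $M+\lambda'I$. If the Fourier coefficients of $1/(f_N+\lambda)$ are nonnegative (positive), then so are those of $1/(f_N+\lambda')$.
\end{lemma}

\begin{proof}
Use the convergent series $(M+\lambda'I)^{-1}=\sum_{l\ge0}(\lambda-\lambda')^l(M+\lambda I)^{-l-1}$ and its analogue for $f_N$.
\end{proof}

\begin{lemma}\label{lem:nested}
Suppose that $T_n(g)$ is monotone for all $n$. Then the entries of its inverse do not decrease when the index interval is enlarged. Moreover, $G_k\ge0$ for all $k$, and $\|T_n(g)^{-1}\|_\infty<1/g(0)$.
\end{lemma}

\begin{proof}
If $v$ is the first column of $T_{n+1}(g)^{-1}$, then
\begin{equation}\label{eq:border}
T_{n+1}(g)^{-1}=\begin{pmatrix}0&0\\0&T_n(g)^{-1}\end{pmatrix}+\frac{vv^T}{v_1}.
\end{equation}
This identity and its mirror image give the first claim. Since $g>0$, the entries converge to $G_{j-k}$ as the interval exhausts $\mathbb Z$. Hence $0\le (T_n(g)^{-1})_{jk}\le G_{j-k}$. Finally, $\sum_kG_k=1/g(0)$, and infinitely many $G_k$ are nonzero because $1/g$ is not a trigonometric polynomial.
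\end{proof}

The next lemma uses a known Hankel series for reflection coefficients; see Geronimo and Case~\cite{GC} and Inoue~\cite{Inoue}. We include its derivation.

\begin{lemma}\label{lem:phase}
Write $\beta(z)=D(1/z)/D(z)=\sum_{k\in\mathbb Z}\beta_kz^k$ for $|z|=1$. If $\beta_k\ge0$ for all $k\ge1$, then $T_n(g)$ is monotone for all $n$.
\end{lemma}

\begin{proof}
Let $\phi_n(z)=1+\dots+\kappa_nz^n$ have its coefficient vector proportional to the first column of $T_{n+1}(g)^{-1}$. The Levinson--Szeg\H{o} recursion reads $\phi_n(z)=\phi_{n-1}(z)+\kappa_nz^n\phi_{n-1}(1/z)$. By this recursion and~\eqref{eq:border}, it suffices to show that $\kappa_n\ge0$ for $n\ge1$.

The Fourier coefficients of $g\phi_n$ with indices $1,\dots,n$ vanish. Thus
\[
D(z)D(1/z)\phi_n(z)=U(1/z)+z^{n+1}V(z)
\]
for some polynomials $U$ and $V$. With $u=U/D$ and $v=V/D$ we get
\[
D(z)\phi_n(z)=u(1/z)+z^{n+1}v(z)\beta(1/z),\qquad
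D(1/z)\phi_n(z)=u(1/z)\beta(z)+z^{n+1}v(z).
\]
Identify $u,v$ with their Taylor coefficient vectors, and let $H=[\beta_{n+1+j+k}]_{j,k\ge0}\ge0$. Compare the powers $z^{-k}$, $k\ge0$, in the first identity and the powers $z^k$, $k\ge n$, in the second. This gives
\[
u+Hv=e_0,\qquad Hu+v=0,\qquad \kappa_n=\sum_{j\ge0}u_j\beta_{n+j}.
\]
The matrix $H$ is unchanged if $\beta$ is replaced by $\beta-\varepsilon D(1/z)^2=\beta(1-\varepsilon|D|^2)$. For small $\varepsilon>0$ this function has modulus less than one on the circle, so $\|H\|_2<1$. Therefore $u=\sum_{l\ge0}H^{2l}e_0\ge0$ and $\kappa_n\ge0$.
\end{proof}

Now take $g=f_N+\lambda$ with $\lambda>0$. The zeros $x_1,\dots,x_N$ of $p_N+\lambda$ are related to~\eqref{eq:FR} by $x_i=2-r_i-1/r_i$. Put
\[
m(x)=\tfrac12\bigl(|x|+|x-4|\bigr),\qquad\text{so that}\qquad m(x_i)=|r_i|+1/|r_i|.
\]
A negative zero corresponds to $r_i\in(0,1)$.

\begin{lemma}\label{lem:suff}
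Suppose that the zeros are simple, that $x_1<0$, and that $m(x_i)>m(x_1)$ for $i\ge2$. Put $r=r_1$ and
\[
\omega_i=m(x_i)\,|x_i(x_i-4)|^{1/2}\prod_{l\ne i}|x_i-x_l|,\qquad
K=\max\left\{\Bigl(1+\frac{p_N(4)}{\lambda}\Bigr)^{\frac{4r}{\pi(1-r)}},\ \Bigl(\frac{1+r^2}{1-r^2}\Bigr)^2\right\}.
\]
If $K\sum_{i\ge2}\omega_1/\omega_i<1$, then all $G_k$ are positive, and $T_n+\lambda I$ and $\wtT_n+\lambda I$ are monotone for all $n$.
\end{lemma}

\begin{proof}
Partial fractions give
\[
G_k=\sum_i\gamma_ir_i^{|k|},\qquad \gamma_i=\frac{1}{p_N'(x_i)(1/r_i-r_i)}.
\]
Here $\gamma_1>0$, since $x_1$ is the largest real zero. We have $|1/r_i-r_i|=|x_i(x_i-4)|^{1/2}$ and $|r_i|m(x_i)=1+|r_i|^2\le r\,m(x_1)$. Hence $|\gamma_ir_i^k|\le(\omega_1/\omega_i)\gamma_1r^k$ for $k\ge1$. It follows that
\begin{equation}\label{eq:dom}
\operatorname{Re}\sum_i\gamma_i\psi_ir_i^k>0\qquad\text{whenever } k\ge1,\ \psi_1>0\text{ and all }|\psi_i|\le K\psi_1 .
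\end{equation}
The choice $\psi_i=1$ gives $G_k>0$ for $k\ne0$, and $G_0>0$ is clear.

Since $\beta=\sigma D(1/z)^2/g$, we have $\beta_k=\sigma\sum_i\gamma_iD(r_i)^2r_i^k$ for $k\ge1$. The oscillation of $\log g$ is $\eta=\log(1+p_N(4)/\lambda)$, so $|L_k|\le\eta/\pi$ for $k\ge1$. Thus $\bigl|\log|D(z)|\bigr|\le\eta r/(\pi(1-r))$ for $|z|\le r$. We may therefore take $\psi_i=D(r_i)^2$ in~\eqref{eq:dom}, and Lemma~\ref{lem:phase} shows that $T_n+\lambda I$ is monotone.

For $\wtT_n$, put $L=n+1$. The method of images gives, for $j\le k$,
\begin{equation}\label{eq:images}
\bigl((\wtT_n+\lambda I)^{-1}\bigr)_{jk}=\sum_{l\in\mathbb Z}\bigl(G_{j-k+2lL}-G_{j+k+2lL}\bigr)
=\sum_i\gamma_ir_i^{k-j}\,\frac{(1-r_i^{2j})(1-r_i^{2(L-k)})}{1-r_i^{2L}}.
\end{equation}
For $j<k$, the fractions are admissible values of $\psi_i$ in~\eqref{eq:dom}. The diagonal entries are positive by positive definiteness.
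\end{proof}

\begin{lemma}\label{lem:nec}
If all $G_k$ are nonnegative, then $\min_im(x_i)$ is attained at a negative zero.
\end{lemma}

\begin{proof}
The poles of the rational function $\sum_{k\ge0}G_kz^k$ are exactly the points $1/r_i$. By Pringsheim's theorem, one of the poles of least modulus is positive.
\end{proof}

These two tests lead to the following lemma, which is proved in Section~\ref{sec:num}.

\begin{lemma}\label{lem:thresholds}
\begin{enumerate}
\item[(i)] Let $N\le7$ and $0<\lambda\le\lambda_N$, where $\lambda_1=\infty$ and
\[
(\lambda_2,\dots,\lambda_7)=\Bigl(\frac52,\ \frac{49}9,\ \frac{205}{72},\ \frac{5269}{1800},\ \frac{5369}{1800},\ \frac52\Bigr).
\]
Then all $G_k$ are positive, and $T_n+\lambda I$ and $\wtT_n+\lambda I$ are monotone for all $n$.
\item[(ii)] Neither matrix is monotone, for all sufficiently large $n$, in each of these cases: $N\in\{2,4,6\}$ and $\lambda\ge4$; $N=5$ and $\lambda\ge4.9$; $N=7$ and $\lambda\ge3$; $N\ge8$ and $\lambda\ge2.46$.
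\item[(iii)] Let $N=3$. Then $T_4+\lambda I$ is not monotone for $\lambda\ge3t_0$, and $\wtT_4+\lambda I$ is not monotone for $\lambda\ge3p_3(2)$.
\end{enumerate}
\end{lemma}

\section{The Toeplitz case}\label{sec:toep}

\subsection{Exact inverse formula}

The formula below is the multiple scattering expansion~\cite{Watson,Faddeev}. It does not require the matrices $B_i$ to commute, so it applies to curved domains as well as to boxes.

\begin{lemma}\label{lem:series}
Let $M=aI+B_1+\dots+B_d$ with $a>0$ and each $aI+B_i$ invertible. Put
\[
S_i=a(aI+B_i)^{-1}-I,\qquad s_i=\|S_i\|_\infty .
\]
If $\sum_is_i/(1+s_i)<1$, then $M$ is invertible and
\begin{equation}\label{eq:series}
M^{-1}=\frac1a\Bigl(I+\sum_{k\ge1}\ \sum_{i_1\ne i_2,\ \dots,\ i_{k-1}\ne i_k}S_{i_1}S_{i_2}\cdots S_{i_k}\Bigr).
\end{equation}
If in addition every $S_i\ge0$, then $M$ is monotone.
\end{lemma}

\begin{proof}
Put $\tau_i=s_i/(1+s_i)$ and $X=(1-\sum_i\tau_i)^{-1}$. Let $y_{i,k}$ be the sum of the products $s_{i_1}s_{i_2}\cdots$ over the words in~\eqref{eq:series} that begin with $i$ and have length at most $k$. Then $y_{i,0}=0$, and by induction
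\[
y_{i,k+1}=s_i\Bigl(1+\sum_{j\ne i}y_{j,k}\Bigr)\le s_i(1-\tau_i)X=\tau_iX.
\]
So the series converges absolutely.

Let $W$ be the expression in parentheses in~\eqref{eq:series}, and let $W_i$ be the sum of its words that begin with $i$. Then $W_i=S_i(W-W_i)$, that is,
\[
W_i=(I+S_i)^{-1}S_iW=-B_iW/a.
\]
Substitution into $W=I+\sum_iW_i$ gives $MW=aI$.
\end{proof}

\begin{theorem}\label{thm:reduce}
Let $d\ge2$ and $a>0$. Let $b_1,\dots,b_d$ be nonzero real even trigonometric polynomials of mean zero such that
\[
a+b_1(\theta_1)+\dots+b_d(\theta_d)\ge0\qquad\text{for all }\theta_1,\dots,\theta_d.
\]
Let $M_\Omega$ be the restriction to $\Omega$ of the convolution on $\mathbb Z^d$ with this symbol. The following are equivalent:
\begin{enumerate}
\item[(a)] $M_\Omega$ is monotone for every line-convex $\Omega$;
\item[(b)] $M_\Omega$ is monotone for every box $\Omega$;
\item[(c)] $T_n(a+b_i)$ is monotone for all $n$ and $i$.
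\end{enumerate}
\end{theorem}

\begin{proof}
A box is line-convex, and $T_n(a+b_i)$ is the matrix of a box whose other sides have length one. Hence (a) implies (b), and (b) implies (c).

Assume (c). Each $g_i=a+b_i$ is positive, because $g_i\ge-\sum_{j\ne i}\min b_j>0$. Write $M_\Omega=aI+\sum_iB_i$, where $B_i$ contains the couplings in direction $i$. By line-convexity, $aI+B_i$ is a direct sum of matrices $T_n(g_i)$. Its inverse $R_i$ is therefore nonnegative. A positive definite matrix with diagonal $a$ has an inverse with diagonal at least $1/a$, by the Cauchy--Schwarz inequality. Thus $S_i=aR_i-I\ge0$ and $1+s_i=a\|R_i\|_\infty$. Lemma~\ref{lem:nested} now gives
\[
\sum_i\frac{s_i}{1+s_i}<\sum_i\Bigl(1-\frac{g_i(0)}a\Bigr)=-\frac1a\sum_ib_i(0)\le1,
\]
and Lemma~\ref{lem:series} proves (a).
\end{proof}

\subsection{The monotone orders}

\begin{theorem}\label{thm:toep}
Let $d\ge2$. The matrix $A_\Omega$ is monotone for every line-convex $\Omega\subset\mathbb Z^d$ if
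\begin{equation}\label{eq:list}
2N=2,\qquad\text{or}\qquad d=2\text{ and }2N\le12,\qquad\text{or}\qquad d=3\text{ and }2N=6 .
\end{equation}
In every other case there is a box on which it is not monotone.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduce} with $a=dt_0$ and $b_i=f_N-t_0$. We must decide whether $T_n+\lambda I$ is monotone for all $n$, where $\lambda=(d-1)t_0$. The values of $t_0$ for $N=2,\dots,6$ are
\[
\frac52,\quad\frac{49}{18},\quad\frac{205}{72},\quad\frac{5269}{1800},\quad\frac{5369}{1800}.
\]
So Lemma~\ref{lem:thresholds}(i) covers all the cases in~\eqref{eq:list}.

If $N\ge7$, then $\lambda\ge t_0>3$. If $d\ge3$ and $N\in\{2,4,5,6\}$, then $\lambda\ge5$. Part (ii) of the lemma excludes these cases. Part (iii) excludes $N=3$ with $d\ge4$.
\end{proof}

\subsection{Bound of norms of inverse}

\begin{theorem}\label{thm:norm}
Let $d\ge2$ and assume~\eqref{eq:list}. Let $\Omega$ be line-convex and contained in $\{1,\dots,n\}\times\mathbb Z^{d-1}$. Then, for $p\in\{1,2,\infty\}$,
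\[
\|A_\Omega^{-1}\|_p\le\|T_n^{-1}\|_\infty\le\frac{(n+1)^2}{4\sqrt3}.
\]
\end{theorem}

\begin{proof}
By symmetry it is enough to treat $p=\infty$. Put $\alpha=t_0$ and $a=d\alpha$, and let $S_i$ be the matrices in the expansion~\eqref{eq:series} of $A_\Omega^{-1}$. We compare this expansion with the one for
\[
T_n=aI+(T_n-\alpha I)+(-\alpha I)+\dots+(-\alpha I).
\]
The corresponding matrices are
\[
S_1'=a\bigl(T_n+(d-1)\alpha I\bigr)^{-1}-I,\qquad S_i'=I/(d-1)\quad(i\ge2).
\]
They are nonnegative, and $\|S_1'\|_\infty<1/(d-1)$ by Lemma~\ref{lem:nested}. Hence Lemma~\ref{lem:series} applies, and $T_n^{-1}\ge0$.

For $0\le v\in\mathbb R^n$, let $\widehat v$ be $v$ regarded as a function of the first coordinate on $\Omega$. Lemma~\ref{lem:nested} gives $S_i\widehat v\le\widehat{S_i'v}$ for every $i$. For $i=1$ this is the comparison of nested intervals, and for $i\ge2$ it is the bound on the row sums. Comparing the two series word by word gives $A_\Omega^{-1}\one\le\widehat{T_n^{-1}\one}$.

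Finally, $T_n\succeq C_n$ by~\eqref{eq:symbol}. The Cauchy--Schwarz inequality yields
\[
(e_j^TT_n^{-1}\one)^2\le(e_j^TC_n^{-1}e_j)(\one^TC_n^{-1}\one)\le\frac{n+1}4\cdot\frac{n(n+1)(n+2)}{12}\le\frac{(n+1)^4}{48}.\qedhere
\]
\end{proof}

\subsection{Fine grids in a cube}

The failure at high order is not confined to thin boxes.

\begin{theorem}\label{thm:cube}
There is an absolute constant $N_0$ with the following property. If $N\ge N_0$ and $d\ge2$, then $A_\Omega$ with $\Omega=\{1,\dots,n\}^d$ fails to be monotone for every sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $T$ be the semi-infinite Toeplitz operator with symbol $f_N$, and let $A$ be its $d$-fold Kronecker sum. For finitely supported $\varphi$ and large $n$, the number $\varphi^TA_\Omega^{-1}\varphi$ is the maximum of $2\varphi^Tv-v^TAv$ over vectors $v$ supported in $\Omega$. It therefore increases to $\int s^{-1}d\mu_\varphi(s)$, where $\mu_\varphi$ is the spectral measure of $A$ at $\varphi$. The limit is finite, because $A_\Omega\succeq C_n\otimes I$ and $(C_n^{-1})_{jj}\le j$.

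Let $\xi_2,\dots,\xi_d$ be independent random variables whose law is the spectral measure of $T$ at $e_1$. Then $\mathbb E\xi_i=t_0$, and the preceding argument in one dimension gives $\mathbb E\xi_i^{-1}\le1$. Put $\lambda=\xi_2+\dots+\xi_d$. By polarization, the entry of $A_\Omega^{-1}$ that joins $(1,\dots,1)$ to $(k+1,1,\dots,1)$ tends to
\[
w_k=\mathbb E\bigl((T+\lambda I)^{-1}\bigr)_{k+1,1}.
\]
It suffices to show that some $w_k$ is negative.

Apply~\eqref{eq:FR} to $g=f_N+\lambda$. Then $\max(1,\lambda)\le\sigma\le\lambda+\pi^2$. By Wiener--Hopf factorization, the first column of $(T+\lambda I)^{-1}$ has the generating function $F_\lambda=1/(\sigma D)$. On the closed unit disc we have $\sigma|D|^2\ge\lambda$, so $|F_\lambda|\le\lambda^{-1/2}$ and $|F_\lambda'|\le N2^N/\lambda$. Thus $\sum_kw_kz^k=\mathbb EF_\lambda(z)$ may be differentiated under the expectation up to the boundary. If all $w_k$ were nonnegative, we would have
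\begin{equation}\label{eq:compare}
\mathbb EF_\lambda'(-1)\le\mathbb EF_\lambda'(1).
\end{equation}

For a smooth even periodic function $\psi$ with Fourier coefficients $\psi_k$, Fej\'er's integral gives
\[
-\sum_{k\ge1}k\psi_k=\frac1{4\pi}\int_0^\pi\frac{\psi(\theta)-\psi(0)}{\sin^2(\theta/2)}\,d\theta,\qquad
\sum_{k\ge1}(-1)^kk\psi_k=\frac1{4\pi}\int_0^\pi\frac{\psi(\pi)-\psi(\theta)}{\cos^2(\theta/2)}\,d\theta.
\]
Take $\psi=\log g$. The first identity, with $f_N\le\theta^2$ and $\sin(\theta/2)\ge\theta/\pi$, yields
\[
F_\lambda'(1)=\frac{-\sum_{k\ge1} kL_k}{\sqrt{\sigma\lambda}}\le\frac{\pi}{4\sqrt{\sigma\lambda}}\int_0^\pi\frac{\log(1+\theta^2/\lambda)}{\theta^2}\,d\theta\le\frac{\pi^2}4\min(\lambda^{-1},\lambda^{-2}).
\]
In the second identity use $\log g(\pi)-\log g(\theta)\ge(f_N(\pi)-f_N(\theta))/g(\pi)$, and then apply the identity to $f_N$. This yields
\[
F_\lambda'(-1)=\frac{\sum_{k\ge1}(-1)^kkL_k}{\sqrt{\sigma g(\pi)}}\ge\frac{J_N}{(\lambda+\pi^2)^2},\qquad J_N=\sum_{k=1}^Nk|t_k|.
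\]
By Jensen's inequality, \eqref{eq:compare} implies
\[
J_N\le\frac{\pi^2}4\bigl((d-1)t_0+\pi^2\bigr)^2\,\mathbb E\min(\lambda^{-1},\lambda^{-2}).
\]

For $d=2$ the expectation is at most one. For $d\ge3$ put $l=\lfloor(d-1)/2\rfloor$. Then $\lambda\ge\lambda'+\lambda''$, where $\lambda'$ and $\lambda''$ are independent sums of $l$ of the $\xi_i$. The harmonic mean inequality gives $\mathbb E(1/\lambda')\le1/l$, so $\mathbb E\lambda^{-2}\le\mathbb E(4\lambda'\lambda'')^{-1}\le1/(4l^2)$. Since $t_0<\pi^2/3$, in all cases~\eqref{eq:compare} bounds $J_N$ by an absolute constant. But $|t_k|\to2/k^2$ for each fixed $k$, so $J_N\to\infty$.
\end{proof}

\section{The near Toeplitz case}\label{sec:near}

The diagonal of $\wtT_n$ is not constant. The role of $t_0$ is now played by $\alpha=p_N(2)$, the single entry of $\wtT_1$. The lower bound on the diagonal of the inverse needs a new argument.

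\begin{lemma}\label{lem:diag}
Let $d\ge2$ and $p_N(4)\le(2+2/d)\alpha$. Then every diagonal entry of $(\wtT_n+(d-1)\alpha I)^{-1}$ is at least $1/(d\alpha)$.
\end{lemma}

\begin{proof}
Conjugation by $\operatorname{diag}((-1)^j)$ takes $C_n$ to $4I-C_n$. So the spectral measure of $C_n$ at any coordinate vector is symmetric about $2$. For $0\le s\le2$ write $p_N(2\pm s)=\alpha+E(s)\pm O(s)$. It suffices to show that
\[
\frac1{d\alpha+E+O}+\frac1{d\alpha+E-O}\ge\frac2{d\alpha},\qquad\text{or equivalently}\qquad O^2-E^2\ge d\alpha E.
\]
Convexity and $p_N(0)=0$ give $O-E=\alpha-p_N(2-s)\ge s\alpha/2$. The even polynomial $E$ has nonnegative coefficients and vanishes at zero. Hence
\[
0\le E(s)\le\frac{s^2}4E(2)=\frac{s^2}4\Bigl(\frac{p_N(4)}2-\alpha\Bigr)\le\frac{s^2\alpha}{4d}.
\]
Therefore $O^2-E^2\ge(O-E)^2\ge s^2\alpha^2/4\ge d\alpha E$.
\end{proof}

\begin{theorem}\label{thm:near}
Let $d\ge2$. The matrix $\wtA_\Omega$ is monotone for every box $\Omega\subset\mathbb Z^d$ if and only if
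\begin{equation}\label{eq:list2}
2N=2,\qquad\text{or}\qquad d=2\text{ and }2N\le14,\qquad\text{or}\qquad d=3\text{ and }2N=6 .
\end{equation}
In these cases $\|\wtA_\Omega^{-1}\|_p\le(n+1)^2/(4\sqrt3)$ for $p\in\{1,2,\infty\}$, where $n=\min_in_i$.
\end{theorem}

\begin{proof}
Put $\lambda=(d-1)\alpha$. The box $n\times1\times\dots\times1$ has the matrix $\wtT_n+\lambda I$. We have $\alpha\ge7/3$ for $N\ge2$ and $\alpha>2.46$ for $N\ge5$. So parts (ii) and (iii) of Lemma~\ref{lem:thresholds} exclude all cases outside~\eqref{eq:list2}.

Assume~\eqref{eq:list2}. Since $\alpha<\pi^2/4<5/2$, Lemma~\ref{lem:thresholds}(i) shows that $(\wtT_n+\lambda I)^{-1}\ge0$ for all $n$ and that all $G_k$ are positive. By the first equality in~\eqref{eq:images}, the row sums of this inverse are less than $\sum_kG_k=1/\lambda$.

The ratio $p_N(4)/p_N(2)$ increases with $N$. It equals $2$ for $N=1$ and $272/109<8/3$ for $N=3$. For $N=7$ it is less than $7.27/2.46<3$. So Lemma~\ref{lem:diag} applies in every case.

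Use Lemma~\ref{lem:series} with $a=d\alpha$ and with $B_i$ acting as $\wtT_{n_i}-\alpha I$ in direction $i$. We have shown that $S_i\ge0$ and $s_i<a/\lambda-1=1/(d-1)$. Hence $\wtA_\Omega$ is monotone.

For the norm bound, we may assume that $n=n_1$. Repeat the proof of Theorem~\ref{thm:norm} with $\wtT_n$ and the present $\alpha$. Now $S_1\widehat v=\widehat{S_1'v}$, the required row sum bounds were just proved, and $\wtT_n\succeq C_n$.
\end{proof}

\begin{remark*}
Under the assumptions of Theorem~\ref{thm:norm} or~\ref{thm:near}, the biharmonic matrix $A_\Omega^2$ or $\wtA_\Omega^2$ is also monotone. The norms of its inverse are at most $(n+1)^4/48$.
\end{remark*}

\begin{remark*}
Reflection retains the full order for smooth solutions if the right-hand side is corrected in the usual way. Let $u$ be of class $C^{2N+2}$ on a closed box, with $-\Delta u=F$ and given Dirichlet data. Extend $u$ across a face, and let $s$ be the normal coordinate. Then
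\[
u(-s)=-u(s)+2\sum_{k=0}^N\frac{s^{2k}}{(2k)!}\,\partial_s^{2k}u(0)+O(s^{2N+2}).
\]
These derivatives are determined by the data through $\partial_s^{2k}u=-\partial_s^{2k-2}F-\Delta_{\rm tan}\partial_s^{2k-2}u$. Moving them to the right-hand side leaves the matrix $h^{-2}\wtA_\Omega$, with truncation error $O(h^{2N})$ at mesh size $h$. In the cases~\eqref{eq:list2}, the maximum error is therefore $O(h^{2N})$. On rectangles this gives a scheme of order $14$ with a monotone matrix.
\end{remark*}

\section{Numerical verification}\label{sec:num}

This section proves Lemma~\ref{lem:thresholds}. Put $P=p_N+\lambda$. Since $P'/P=\sum_i(x-x_i)^{-1}$, the closed disc of radius $N|P(\zeta)/P'(\zeta)|$ about any point $\zeta$ contains a zero of $P$. For every point $\zeta$ in Tables~\ref{tab:pos} and~\ref{tab:neg}, Horner's rule gives
\begin{equation}\label{eq:incl}
N|P(\zeta)/P'(\zeta)|<0.01 .
\end{equation}
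The coefficients of $P$ and the coordinates of these points are rational, so~\eqref{eq:incl} can be checked in exact arithmetic. Note also that $m$ has Lipschitz constant one.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l|l|c|c}
$N$&approximate zeros, $x_1$ first&values of $m$&$\sum_{i\ge2}\omega_1/\omega_i$&$K$\\\hline
2&$-3.551,\ -8.449$&$5.55,\ 10.45$&$<0.28$&$<1.40$\\
3&$-6.037,\ -0.732\pm8.980\ii$&$8.04,\ 9.58$&$<0.82$&$<1.15$\\
4&$-3.829,\ -6.493,\ 2.050\pm7.741\ii$&$5.83,\ 8.49,\ 8.00$&$<0.49$&$<1.39$\\
5&$-3.596,\ 3.818\pm6.296\ii,\ -4.833\pm4.893\ii$&$5.60,\ 6.83,\ 8.49$&$<0.55$&$<1.42$\\
6&$-3.963,\ -5.743,$&$5.96,\ 7.74,$&$<0.66$&$<1.39$\\
&$4.584\pm5.123\ii,\ -2.371\pm6.364\ii$&$6.02,\ 7.90$&&\\
7&$-3.050,\ 4.868\pm4.268\ii,$&$5.05,\ 5.41,$&$<0.52$&$<1.58$\\
&$-0.551\pm6.542\ii,\ -5.320\pm3.140\ii$&$7.27,\ 8.01$&&
\end{tabular}
\caption{Zeros of $p_N+\lambda_N$. The last two columns allow for an error of $0.01$ in every zero.}\label{tab:pos}
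\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}(i)]
For $N=1$ the sum in Lemma~\ref{lem:suff} is empty. For $2\le N\le7$, Lemma~\ref{lem:shift} reduces the claim to $\lambda=\lambda_N$. For each $N$, the $N$ discs of radius $0.01$ about the points in Table~\ref{tab:pos} are disjoint. Each therefore contains one simple zero, which is real if the centre is real. The first zero has the smallest value of $m$. The closest comparison is at $N=6$, where $m(x_1)<5.98$ and $m(x_i)>6.00$ for $i\ge2$. The product of the last two columns is less than one for each $N$, so Lemma~\ref{lem:suff} applies.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
$N$&$\lambda$&$y_0$&approximate zero&value of $m$\\\hline
5&4.9&5.5&$4.194+6.253\ii$&6.89\\
7&3&3.7&$4.923+4.248\ii$&5.42\\
8&2.46&3&$5.022+3.613\ii$&4.97\\
9&2.46&3&$5.083+3.112\ii$&4.63\\
10&2.46&3&$5.096+2.722\ii$&4.36\\
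11&2.46&3&$5.083+2.411\ii$&4.13
\end{tabular}
\caption{A nonreal zero of $p_N+\lambda$ with $m<2+y_0$.}\label{tab:neg}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}(ii)]
For both matrices, the central entries of the inverse tend to the $G_k$ as $n\to\infty$. For $\wtT_n$ this follows from the first equality in~\eqref{eq:images}, which holds for every $\lambda>0$. So it suffices to find a negative $G_k$. By Lemma~\ref{lem:shift} we may take the smallest listed $\lambda$. We show that the conclusion of Lemma~\ref{lem:nec} fails. Put
\[
q_N(y)=-p_N(-y)=y-\frac{y^2}{12}+\frac{y^3}{90}-\frac{y^4}{560}+\frac{y^5}{3150}-\frac{y^6}{16632}+\cdots\quad(N\text{ terms}).
\]
On $y\ge0$, the first three consecutive pairs of terms are at most $3$, $0.29$ and $0.09$. Hence $P$ has no negative zero when $N\in\{2,4,6\}$ and $\lambda=4$.

On $[0,4]$, both $q_N$ and $q_N'$ are alternating sums with decreasing terms. Thus $q_N$ increases there, and $q_N\le q_9$ there for $N\ge8$. Also
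\[
q_5'(y)=\Bigl(1-\frac y6\Bigr)+y^2\Bigl(\frac1{30}-\frac y{140}+\frac{y^2}{630}\Bigr)>0\qquad(0\le y\le6).
\]
Direct evaluation gives $q_5(5.5)<4.80$, $q_7(3.7)<2.97$ and $q_9(3)<2.459$. In each row of Table~\ref{tab:neg}, every negative zero therefore has $m>2+y_0$. By~\eqref{eq:incl}, some nonreal zero has $m<2+y_0$. This settles $N\le11$.

Let $N\ge12$ and $\lambda=2.46$. Every negative zero has $m>5$. The ellipse $m\le5$ has centre $2$ and semiaxes $5$ and $\sqrt{21}$, so it contains the disc $|x-2|\le4.58$. It is enough to find a zero in that disc. Suppose that there is none, and put $x_0=6.58$. Then $\operatorname{Re}(x_0-x_i)^{-1}\le1/9.16$ for every zero, and hence
\begin{equation}\label{eq:log}
x_0P'(x_0)/P(x_0)<0.72N.
\end{equation}
Put $v_0=2.46$ and $v_k=c_kx_0^k$ for $k\ge1$. Let $X_N=\sum_{k=0}^Nv_k$ and $Y_N=\sum_{k=0}^N(N-k)v_k$. We claim that
\[
Y_N\le3.2X_N\quad\text{and}\quad X_N\le3.2v_{N+1}\qquad(N\ge12).
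\]
For $N=12$ this follows from $128<X_{12}<129$, $Y_{12}<408$ and $v_{13}>49$. The induction step follows from $Y_{N+1}=Y_N+X_N$, $X_{N+1}=X_N+v_{N+1}$ and
\[
\frac{v_{k+1}}{v_k}=\frac{x_0k^2}{(2k+1)(2k+2)}>1.4>\frac{4.2}{3.2}\qquad(k\ge12).
\]
Thus $x_0P'(x_0)/P(x_0)=N-Y_N/X_N\ge N-3.2>0.72N$, which contradicts~\eqref{eq:log}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}(iii)]
By Lemma~\ref{lem:shift} it suffices to treat $M=180(T_4+3t_0I)$ and $M=180(\wtT_4+3p_3(2)I)$. Write $b=-M_{12}$ and $\delta=M_{22}$, so that $(b,\delta)=(270,1960)$ and $(268,1798)$, respectively. A cofactor expansion gives
\[
(\det M)(M^{-1})_{14}=270b^2-54b\delta+270\cdot27^2+2(\delta^2-270^2).
\]
The two values are $-1159570$ and $-111538$, while $\det M>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the cross-shaped stencils of Theorem~\ref{thm:reduce}, monotonicity on all line-convex sets is decided by segments alone. For the standard Laplacians in the plane, the highest order that is monotone on every box is $12$ with Toeplitz truncation and $14$ with odd reflection. In three dimensions order six is monotone on every box, although order four is not.

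The exact thresholds on fine grids in a fixed domain remain open. Theorem~\ref{thm:cube} shows that the threshold is finite for Toeplitz truncation in a cube, but the value of $N_0$ given by its proof is very large. The clamped plate is also outside the present results, since its stencil is not cross-shaped.

\end{document}
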